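# A Short Proof of the Polynomial Prophet Inequality with an Outside Option

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler buys one unit of a divisible good from $n\ge2$ suppliers who arrive in sequence and have costs $a_ix^p$, $p>1$. The first supplier is an outside option with $a_1=1$. The other coefficients are independent, with known distributions on $[\ell,u]$, where $0<\ell<1<u$. Qin, Rajagopal, Vardi and Wierman showed that the competitive ratio is at most $R=(1+(n-1)\ell^{-1/(p-1)})^{p-1}$, and that this bound is tight when $u$ is unrestricted. We prove both statements in a few lines, with no dynamic program and no induction. The lower bound examines the gambler on a single event. We also show that, for fixed $n,p,\ell$, the worst-case ratio falls short of $R$ by $\Theta(u^{-1/(n+p-2)})$ as $u\to\infty$.

## Keywords

Prophet inequality, cost minimization, online procurement, convex costs

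## 1. INTRODUCTION

Consider a utility that must cover a fixed demand, partly from its own plant and partly through contracts offered one at a time. It commits its own plant first, and it must answer each offer before seeing the next. Marginal costs increase, so a *prophet* who knew all the offers would spread the purchase over every source. How much more does the utility, or *gambler*, have to pay?

Questions of this kind go back to the prophet inequality of Krengel and Sucheston [1], in which a gambler selects one reward and secures half of the prophet's expectation. Minimization behaves differently. Esfandiari et al. [2] observed that a sure cost, followed by a cost that is usually negligible and occasionally huge, rules out any constant ratio. Livanos and Mehta [3] and Li and Wu [4] give versions of this example, the latter with bounded costs. Qin, Rajagopal, Vardi and Wierman [5] introduced the divisible problem with convex costs. Their main result (Theorems 1 and 2 of [5]) identifies the ratio $R$ for costs $a_ix^p$ with an outside option. They describe the optimal policy by a dynamic program, and they obtain the upper bound from a non-adaptive policy based on the means $\mathbb{E}a_i$. Qin, Vardi and Wierman [6] treat the problem at journal length.

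Our proof computes neither the gambler's optimal cost nor the prophet's expected cost. For the upper bound, the gambler buys everything from the outside option. For tightness, we charge the gambler for the later purchases only on the event that *every* later supplier is expensive. The first purchase is independent of that event, so what remains is the prophet's own deterministic problem with different coefficients. One application of Jensen's inequality therefore serves both bounds.

The hard instance is not new. It is the rare-spike example of [2], built from the *long-shot* distributions that appear in [5], and the offline formula is classical. Our contribution is the short analysis, together with the convergence rate in Section 4. The extended abstract [5] contains no proofs, and we did not have access to the full text of [6]. Our comparison is thus with the approach described in [5], and we cannot exclude overlap with arguments in [6]. No result of either paper is used below.

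## 2. MODEL AND PRELIMINARIES

Fix $n\ge2$, a real number $p>1$, and $0<\ell<1<u$. Put $q=1/(p-1)$. Supplier $i$ charges $a_ix_i^p$ for a quantity $x_i$. We have $a_1=1$, while $a_2,\dots,a_n$ are drawn independently from known distributions $D=(D_2,\dots,D_n)$ on $[\ell,u]$.

A policy $\pi$ chooses $x_i$ after seeing $a_1,\dots,a_i$, possibly using randomness independent of the coefficients. Its allocation must lie in
$$\Delta_n=\Big\{x\in\mathbb{R}^n: x_i\ge0,\ \sum_i x_i=1\Big\},$$
and it pays $\mathrm{ALG}^\pi=\sum_i a_ix_i^p$. The prophet pays $\mathrm{OPT}$, the minimum of this sum over $\Delta_n$. We write
$$\rho(u)=\sup_D\inf_\pi\frac{\mathbb{E}[\mathrm{ALG}^\pi]}{\mathbb{E}[\mathrm{OPT}]},\qquad R=\left(1+\frac{n-1}{\ell^{1/(p-1)}}\right)^{p-1}.$$
Since $R=(n-1+\ell^q)^{p-1}/\ell$, we have $R=\Theta(n^{p-1}/\ell)$ for fixed $p$.

### 2.1 The offline problem

For positive weights $w_1,\dots,w_m$, let $H(w)=\min_{x\in\Delta_m}\sum_i w_ix_i^p$, so that $\mathrm{OPT}=H(a)$. The following formula is a standard form of Hölder's inequality [7].

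LEMMA 1. $H(w)=\big(\sum_i w_i^{-q}\big)^{1-p}$.

PROOF. Let $S=\sum_i w_i^{-q}$ and $y_i=w_i^{-q}/S$. Then $y\in\Delta_m$ and $w_i=(Sy_i)^{1-p}$. For $x\in\Delta_m$, Jensen's inequality gives
$$\sum_i w_ix_i^p=S^{1-p}\sum_i y_i\Big(\frac{x_i}{y_i}\Big)^p\ \ge\ S^{1-p}\Big(\sum_i x_i\Big)^p=S^{1-p},$$
with equality at $x=y$. ∎

In particular, $H$ is symmetric and strictly increasing in each weight. With $n-1$ weights equal to $t$, define
$$h(t)=H(1,t,\dots,t)=\big(1+(n-1)t^{-q}\big)^{1-p}.$$
Then $h(\ell)=1/R$, and $h(t)\to1$ as $t\to\infty$.

## 3. THE PROPHET INEQUALITY AND ITS TIGHTNESS

The next two theorems are the main result of [5].

THEOREM 1. *For every $u>1$ and all distributions $D$ on $[\ell,u]$,*
$$\inf_\pi\frac{\mathbb{E}[\mathrm{ALG}^\pi]}{\mathbb{E}[\mathrm{OPT}]}\le R.$$

PROOF. The policy $x_1=1$ pays $1$. Since $a_i\ge\ell$, the prophet always pays at least $h(\ell)=1/R$. ∎

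This policy is non-adaptive and needs no knowledge of $D$. The best fixed allocation, which uses only the means, has expected cost $H(1,\mathbb{E}a_2,\dots,\mathbb{E}a_n)\le h(u)<1$. It therefore also meets the bound, as noted in [5]. Moreover, it shows that $\rho(u)\le Rh(u)<R$ for every finite $u$. Tightness must accordingly mean that no constant smaller than $R$ works for all $u$, and this is what we prove.

THEOREM 2. *The bound of Theorem 1 is tight: $\lim_{u\to\infty}\rho(u)=R$. The limit is approached with $a_2,\dots,a_n$ i.i.d. on $\{\ell,u\}$.*

PROOF. Fix $\epsilon\in(0,1)$. Let $a_2,\dots,a_n$ independently equal $u$ with probability $\epsilon$, and $\ell$ otherwise.

The prophet pays $1/R$ if none of them equals $u$, and never pays more than $1$. By the union bound,
$$\mathbb{E}[\mathrm{OPT}]\le 1/R+(n-1)\epsilon.$$

Now take any policy. Let $B$ be the event $a_2=\dots=a_n=u$, which has probability $\epsilon^{n-1}$. The first purchase $x_1$ is independent of $B$, so $\mathbb{E}[x_1^p]=\mathbb{E}[x_1^p\mid B]$. Discarding the cost of the later purchases outside $B$ gives
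$$\mathbb{E}[\mathrm{ALG}^\pi]\ \ge\ \mathbb{E}\Big[x_1^p+\epsilon^{n-1}u\sum_{i\ge2}x_i^p\ \Big|\ B\Big]\ \ge\ h(\epsilon^{n-1}u),$$
where the last step holds because $x\in\Delta_n$. Hence
$$\rho(u)\ \ge\ \frac{h(\epsilon^{n-1}u)}{1/R+(n-1)\epsilon}.\tag{1}$$
Let $u\to\infty$ and then $\epsilon\to0$. The right side tends to $R$, and $\rho(u)\le R$ by Theorem 1. ∎

The proof uses causality only for $x_1$. The lower bound thus holds even for a gambler who learns all of $a_2,\dots,a_n$ immediately after the first purchase. This explains why the dynamic program can be avoided: the constant $R$ is forced by the first decision alone.

Both proofs also cover the linear case $p=1$, with $R=1/\ell$. There $H(w)=\min_i w_i$ and $h(t)=\min(1,t)$, so again $h(\ell)=1/R$ and $h(t)\to1$.

## 4. BOUNDED PRICE SPIKES

Keeping only one event may seem wasteful. In fact, (1) gives the correct rate of convergence in Theorem 2. This section is not needed for the results above.

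THEOREM 3. *Fix $n\ge2$, $p>1$ and $\ell\in(0,1)$. As $u\to\infty$,*
$$R-\rho(u)=\Theta\big(u^{-1/(n+p-2)}\big),$$
*with implied constants depending only on $n,p,\ell$.*

PROOF. Set $\epsilon=u^{-1/(n+p-2)}\in(0,1)$, so that $\epsilon^{n-1}u=\epsilon^{1-p}$. Then (1) reads
$$\rho(u)\ge\frac{R\,(1+(n-1)\epsilon)^{1-p}}{1+R(n-1)\epsilon}=R-O(\epsilon).$$
For the converse, fix any $D$ and distinguish two cases.

*Case 1: $\Pr[a_i>1]\ge\epsilon$ for some $i\ge2$.* Let $\gamma=H(1,1,\ell,\dots,\ell)-1/R$, with $n-2$ weights equal to $\ell$. Then $\gamma>0$ because $\ell<1$. By symmetry and monotonicity of $H$, the prophet pays at least $1/R+\gamma$ when $a_i>1$, and at least $1/R$ always. So $\mathbb{E}[\mathrm{OPT}]\ge1/R+\gamma\epsilon$, and the policy $x_1=1$ has ratio at most $R/(1+R\gamma\epsilon)$.

*Case 2: $\Pr[a_i>1]<\epsilon$ for all $i\ge2$.* We use a single-threshold stopping rule, of the kind studied in [3, 4]. Let $\tau$ be the first $i\ge2$ with $a_i\le1$, or $n$ if there is none. By independence, $\Pr[a_\tau>1]\le\epsilon^{n-1}$, so
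$$\mathbb{E}[a_\tau]\le1+\epsilon^{n-1}u\le2\epsilon^{1-p}.$$
Buy a fixed amount $z$ from supplier $1$ and the remaining $1-z$ from supplier $\tau$. The expected cost is at most $z^p+2\epsilon^{1-p}(1-z)^p$. By Lemma 1 with two weights, the best $z\in[0,1]$ makes this equal to $(1+2^{-q}\epsilon)^{1-p}$. Since $\mathrm{OPT}\ge1/R$, the ratio is at most $R(1+2^{-q}\epsilon)^{1-p}$.

In both cases the ratio is at most $R-\Omega(\epsilon)$, uniformly in $D$. ∎

## 5. REFERENCES

[1] U. Krengel and L. Sucheston. Semiamarts and finite values. *Bulletin of the American Mathematical Society*, 83(4):745–747, 1977.

[2] H. Esfandiari, M. Hajiaghayi, V. Liaghat, and M. Monemizadeh. Prophet secretary. *SIAM Journal on Discrete Mathematics*, 31(3):1685–1701, 2017. arXiv:1507.01155.

[3] V. Livanos and R. Mehta. Prophet inequalities for cost minimization. arXiv:2209.07988, 2022.

[4] H. Li and X. Wu. Minimization prophet inequality with bounded costs. arXiv:2609.06464, 2026.

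[5] J. Qin, R. Rajagopal, S. Vardi, and A. Wierman. Convex prophet inequalities. *ACM SIGMETRICS Performance Evaluation Review*, 2019.

[6] J. Qin, S. Vardi, and A. Wierman. Minimization fractional prophet inequalities for sequential procurement. *Mathematics of Operations Research*, 49(2):928–947, 2024.

[7] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.
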